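# Stability Margins Determine Which Linear Systems are Hard to Learn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsiamis and Pappas proved that identifying an under-excited linear system can take exponentially many samples, and asked when a class of systems can be learned from polynomially many. We answer this question by determining the minimax sample complexity of every class of fully observed, controllable, non-explosive systems, up to polynomial factors in the dimension $n$. When the state matrix is only known to lie in a given set, the answer is a quantity from robust control. It is the square of the largest mean-square stability margin of one candidate matrix in the direction of another. Consequently, a linear structure is easy to learn if and only if it contains no nearly nilpotent matrix. In particular, symmetric systems can be learned from polynomially many samples under any controllable excitation, including a single noise source, however small the controllability Gramian is. For these systems the Gramian determines the required measurement precision instead of the number of samples. Symmetry leaves about half of the $n^2$ parameters free, and we show that this fraction is a threshold even for robustly controllable systems.

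## 1 Introduction

We study the recovery of the state matrix $A$ from one trajectory of
$$x_{t+1}=Ax_t+Bu_t+Hw_t, \tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t$ and process noise $w_t$. If the noise acts directly on all states, least squares needs a number of samples polynomial in $n$ [1]. Tsiamis and Pappas [2] showed that, without direct excitation, every algorithm may need exponentially many, even for robustly controllable systems. They asked which classes of systems remain easy [2, Question 2], and proved that a bounded controllability index is sufficient. Similar obstructions were later found for learning to control [3].

These results suggest that systems which are hard to excite are hard to learn. The sharpest known analysis of least squares under anisotropic noise agrees, since its error scales with the inverse controllability Gramian [4]. This would be a severe limitation, because stable networks with few sources commonly have exponentially ill-conditioned Gramians [5, 6].

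Prior knowledge about $A$ has mainly been studied as a way to save polynomial factors when the noise excites all states. This includes linear restrictions [7], convex constraints [8] and symmetry [9]. For singular noise, Weerts, Van den Hof and Dankers [10] showed in an asymptotic setting that some parameters can be estimated with no variance. To our knowledge, no previous result determines which prior knowledge removes exponential hardness. Our contributions are as follows.

**–A characterization for every class.** The two-point lower bound used in [2, 11] is always tight up to polynomial factors. This gives a necessary and sufficient condition for polynomial learnability, also under adaptive inputs.

**–Sample complexity is a stability margin.** Suppose that $A$ lies in a known set and the excitation is unknown. Up to polynomial factors, the sample complexity is the squared gain at which random fluctuations along the difference of two candidates destabilize the system. We evaluate it for all linear structures, for mechanical networks and for lossless systems.

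**–Poorly excited systems can be easy.** For symmetric $A$, symmetry-constrained least squares has an error bound that does not depend on $B$, $H$, the Gramian or the controllability index. On the same systems, every algorithm that also covers nearby non-symmetric matrices can be exponentially slower.

**–A threshold at one half.** Linear structures that leave a fixed fraction larger than $1/2$ of the parameters free are exponentially hard near each sufficiently stable member that is robustly controllable from a few sources.

***Notation.*** We write $(\cdot)'$ for the transpose, $\dagger$ for the pseudo-inverse, $\rho$ for the spectral radius, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms. The Gramian is $\Gamma_k(A,H)=\sum_{j<k}A^jHH'(A')^j$. The letters $c,C$ denote universal positive constants. By $\tilde O(K)$ we mean at most $CK\log^2(K/\delta)$, where $\delta$ is the failure probability.

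## 2 Sample complexity of system classes

We work in the model of [2]. The initial state is $x_0=0$, the noise is i.i.d. $\mathcal N(0,I_r)$, and $u_t\in\mathbb R^p$ with $p\le n$. We write $S=(A,B,H)$ and abbreviate $\Gamma_k=\Gamma_k(A,[H\ B])$.

**Assumption 1.** For some $M\ge1$ we have $\|A\|,\|B\|,\|H\|\le M$. Moreover, $\rho(A)\le1$, the matrix $H$ has full column rank $r$, which may be unknown, and $(A,[H\ B])$ is controllable. The case $B=0$ is allowed.

No quantitative controllability is assumed. When we need it, we use the distance from uncontrollability [12],
$$d(A,H)=\min_{z\in\mathbb C}\sigma_{\min}([A-zI\ \ H]). \tag{2}$$
As in [2], a pair is *robustly controllable* if this distance is at least $1/\mathrm{poly}(n)$.

A class $\mathscr C$ is a Borel set of systems satisfying Assumption 1, with common $n$ and $p$. A control law may be any causal, possibly randomized, rule with $\mathbb E\|u_t\|^2\le nM$. The factor $n$ only serves to admit white inputs $u_t\sim\mathcal N(0,I_p)$. Throughout, $0<\delta\le1/12$.

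**Definition 1 (Sample complexity).** Let $N^*(\mathscr C,\epsilon,\delta)$ be the least $N$ for which some estimator $\hat A_N$, based on $(x_t,u_t)_{t\le N}$ with white inputs, satisfies
$$\sup_{S\in\mathscr C}\mathbb P_S(\|A-\hat A_N\|\ge\epsilon)\le\delta. \tag{3}$$
Let $N^*_{\rm act}\le N^*$ be the same quantity under the best control law. Following [2], a class is *poly-learnable* if $N^*_{\rm act}\le\mathrm{poly}(n,M,1/\epsilon,\log 1/\delta)$. It is *exp-hard* if $N^*_{\rm act}$ grows exponentially in $n$ for some fixed $\delta$ and some $\epsilon\ge1/\mathrm{poly}(n)$.

**Question 1.** Which classes are poly-learnable?

Physical knowledge usually concerns the dynamics and says little about where disturbances enter. For a set $\mathcal A$ of matrices with $\|A\|\le M$ and $\rho(A)\le1$, let $\mathscr C(\mathcal A)$ consist of all systems satisfying Assumption 1 with $A\in\mathcal A$. Learning this class is the analogue of distribution-free PAC learning.

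**Question 2.** Which system theoretic property of $\mathcal A$ determines the sample complexity of $\mathscr C(\mathcal A)$?

## 3 Pairs of systems decide learnability

For two systems $S$ and $\tilde S$, define
$$D_k(S,\tilde S)=\mathrm{KL}\big(\mathcal N(0,HH'),\mathcal N(0,\tilde H\tilde H')\big)+\tfrac12\big\|\tilde H^\dagger[(A-\tilde A)\Gamma_k^{1/2}\ \ \ B-\tilde B]\big\|_F^2,$$
provided $H$ and $\tilde H$ have the same range and it contains the ranges of $A-\tilde A$ and $B-\tilde B$. Otherwise set $D_k=\infty$. Here $\Gamma_k$ is the Gramian of $S$, so $D_k$ is nondecreasing in $k$. Let
$$T(\mathscr C,\epsilon)=\sup\{k\ge1:\ kD_k(S,\tilde S)\le1\text{ for some }S,\tilde S\in\mathscr C\text{ with }\|A-\tilde A\|\ge\epsilon\}.$$
Here and below $k$ is an integer and $\sup\emptyset=0$.

**Theorem 1 (Arbitrary classes).** For every class $\mathscr C$,
$$T(\mathscr C,2\epsilon)\le N^*\le\tilde O\big(n^3(T(\mathscr C,\epsilon)+1)\big),\qquad N^*_{\rm act}\ge\sqrt{\frac{T(\mathscr C,2\epsilon)}{2nM}}.$$
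Hence $\mathscr C$ is poly-learnable if and only if $T(\mathscr C,\epsilon)\le\mathrm{poly}(n,M,1/\epsilon)$.

The relation between estimation rates and pairwise tests goes back to Le Cam and Birgé [13, 14]. The difficulty here is to make it uniform over systems with singular noise, unit roots and arbitrarily small Gramians. Even a logarithm of the Gramian's condition number would make the bound infinite. The next lemma has no such term, and its statement is invariant under changes of state coordinates.

**Lemma 1 (Coordinate-free confidence set).** Let $z_{t+1}=Fz_t+G\omega_t$ in $\mathbb R^d$, with i.i.d. standard Gaussian $\omega_t$, $\rho(F)\le1$ and $(F,G)$ controllable. Put $\Sigma=GG'$, and let $z_0$ be independent of the noise with $\mathbb Ez_0z_0'\preceq\Sigma$. Define
$$V=\sum_{t<N}z_tz_t',\quad \hat F=\sum_{t<N}z_{t+1}z_t'V^{-1},\quad \hat\Sigma=\frac1N\sum_{t<N}(z_{t+1}-\hat Fz_t)(z_{t+1}-\hat Fz_t)'.$$
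Let $L=C_0d^2\log(N/\delta)$ for a large universal $C_0$, and suppose $k=\lfloor N/L\rfloor\ge16d$. Put $\theta=2\sqrt{L/N}\le1/2$. With probability at least $1-\delta$,
$$V\succeq\frac N{768}\Gamma_k(F,G), \tag{4}$$
$$(\hat F-F)V(\hat F-F)'\preceq L\Sigma,\qquad(1-\theta)\Sigma\preceq\hat\Sigma\preceq(1+\theta)\Sigma. \tag{5}$$
If $\rho(F)\le1/2$, the same holds with $L=C_0d\log(N/\delta)$.

The proof combines the block small-ball method of [1] and the self-normalized bound of [15] with a comparison of Gramians that uses only the eigenvalues of $F$. The algorithm behind Theorem 1 returns any member of the class that is consistent with (5).

Since $\Sigma\preceq\Gamma_k(F,G)$, the lemma implies
$$\rho(\hat F-F)\le\sqrt{768L/N}.$$
Thus the least squares error has a small spectral radius for *every* system, including the hard ones of [2]. It can be large only by being nearly nilpotent. The next section develops this observation.

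## 4 Stability margins determine the sample complexity

### 4.1 The margin of a set of matrices

Take two candidates $A,\tilde A$ and put $\Delta=\tilde A-A$. Let the state matrix fluctuate randomly in this direction:
$$y_{t+1}=(A+\sqrt k\,\xi_t\Delta)y_t, \tag{6}$$
where the $\xi_t$ are i.i.d. random signs. The second moments of (6) grow at the rate $\rho(A\otimes A+k\Delta\otimes\Delta)$.

**Definition 2 (Squared margin).** An integer $k\ge1$ is *admissible* for $(A,\tilde A)$ if
$$\rho(A\otimes A+k\,\Delta\otimes\Delta)\le1+1/k. \tag{7}$$
Let $R(\mathcal A,\epsilon)$ be the supremum of the admissible $k$ over all $A,\tilde A\in\mathcal A$ with $\|A-\tilde A\|\ge\epsilon$.

This is the square of the usual mean-square stability margin [16, Ch. 9], with an allowance $1/k$ for poles on the unit circle. The definition involves neither $B$ nor $H$.

**Theorem 2 (Sample complexity is the squared margin).** For every $\mathcal A$, the class $\mathscr C(\mathcal A)$ satisfies
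$$\frac{R(\mathcal A,2\epsilon)}{2n}\le N^*_{\rm act}\le N^*\le\tilde O\big(n^3(R(\mathcal A,\epsilon)+1)\big). \tag{8}$$
The upper bound is attained by returning any $\tilde A\in\mathcal A$ with
$$(\tilde A-\hat F)V(\tilde A-\hat F)'\preceq2L\hat\Sigma, \tag{9}$$
where $V,\hat F,\hat\Sigma,L$ are as in Lemma 1 with $z_t=x_t$.

In words, a modeling error can be detected under every excitation exactly when a moderate amplification of it destabilizes the system. The link is the Lyapunov certificate of (7). It yields a noise covariance that hides $\Delta$, and every covariance that hides $\Delta$ yields a certificate. Condition (9) is a linear matrix inequality, so the algorithm is a convex program when $\mathcal A$ is convex.

The least favorable noise in Theorem 2 need not be robustly controllable. If some excitation is guaranteed, robust stability is replaced by robust performance.

**Proposition 1 (Guaranteed excitation).** Let $M\ge2$ and $\|H_0\|\le1$, with $(A,H_0)$ controllable for all $A\in\mathcal A$. Consider the class of systems $(A,0,H)$ with $A\in\mathcal A$ and $H_0H_0'\preceq HH'\preceq H_0H_0'+I$. Then (8) holds with (7) replaced by the existence of $X\succeq0$ such that
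$$AXA'+k\Delta X\Delta'+H_0H_0'\preceq(1+1/k)X,\qquad k\Delta X\Delta'\preceq I. \tag{10}$$

By (2), this class is robustly controllable whenever the pairs $(A,H_0)$ are.

### 4.2 Easy, hard and unlearnable structures

Theorem 2 of [2] exhibits a controllable class with infinite sample complexity. We can now say exactly when this occurs.

**Corollary 1 (Finite complexity).** Let $\mathcal A$ be compact. Then $\mathscr C(\mathcal A)$ has finite sample complexity for every $\epsilon$ if and only if no two distinct members of $\mathcal A$ are block upper triangular in a common basis with identical diagonal blocks.

So the only unlearnable parameters are those of purely feedforward couplings. For linear structures there is an explicit formula.

**Corollary 2 (Linear structures).** Let $\mathcal U$ be a nonzero subspace of $\mathbb R^{n\times n}$ and $\mathcal A=\{A\in\mathcal U:\|A\|\le1\}$. Put
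$$\nu=\min\{\rho(\Delta):\Delta\in\mathcal U,\ \|\Delta\|=1\}.$$
For $\epsilon\le1$ we have $\lfloor(\epsilon\nu)^{-2}\rfloor\le R(\mathcal A,\epsilon)\le2(\epsilon\nu)^{-2}$. Hence $\mathscr C(\mathcal A)$ is poly-learnable if and only if $1/\nu\le\mathrm{poly}(n)$.

Symmetric, skew-symmetric and circulant matrices all have $\nu=1$. In the next two examples the margin also depends on the dynamics of $A$.

**Corollary 3 (Reciprocal and lossless systems).**

(a) Let $\mathcal A$ consist of the block companion matrices of recursions $y_{t+1}=\sum_{j=1}^qA_jy_{t+1-j}$ with symmetric $A_j$, subject to $\|A\|\le M$ and $\rho(A)\le1$. Then $R(\mathcal A,\epsilon)\le C^qM^2/\epsilon^2$.

(b) Let $\mathcal A=\{aU:U\text{ orthogonal}\}$ with $0<a\le1$. For $\epsilon\le2a$,
$$\lfloor(a^{-2n}-1)/4\rfloor\le R(\mathcal A,\epsilon)\le e^2n\,a^{2-2n}/\epsilon^2.$$

Part (a) with $q=2$ shows that finite-difference models of unit masses, coupled by unknown springs and dampers, are poly-learnable under any controllable forcing. By part (b), lossless systems are poly-learnable, while any fixed uniform damping $a<1$ makes the class exp-hard.

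## 5 Symmetric systems are poly-learnable under any excitation

Symmetric matrices describe diffusion and consensus on undirected graphs. For them it suffices to solve the symmetric Procrustes problem [17], which is also used in physics-informed mode decomposition [18]. We allow arbitrary measurement errors, $\|y_t-x_t\|\le\eta$, and set
$$\hat A_N=\arg\min_{F=F'}\sum_{t<N}\|y_{t+1}-Fy_t\|^2. \tag{11}$$
Computing (11) amounts to solving one Lyapunov equation.

**Theorem 3 (Symmetric systems).** Let $S$ satisfy Assumption 1 with $A=A'$, and use white inputs. Let $L=C_0n^2\log(N/\delta)$, and suppose $N\ge16nL$ and $\eta\le c\sqrt{\sigma_{\min}(\Gamma_n)}$. With probability at least $1-\delta$,
$$\|\hat A_N-A\|\le C\sqrt{\frac LN}+\frac{C\eta}{\sqrt{\sigma_{\min}(\Gamma_n)}}.$$
If $\|A\|\le1/2$, we may take $L=C_0n\log(N/\delta)$.

In the model of [2] we have $\eta=0$, so $\tilde O(n^3+n^2/\epsilon^2)$ samples suffice. For $\|A\|\le1/2$ the error decays as $\sqrt{n/N}$ up to a logarithm, as it does under isotropic noise. This holds with a single noise source, although $\sigma_{\min}(\Gamma_\infty)$ is then at most $CM^24^{-n}$.

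The Gramian enters only through the precision. For robustly controllable systems with controllability index $\kappa$, Theorem 5 of [2] gives $1/\sigma_{\min}(\Gamma_n)\le\mathrm{poly}(n,M)^\kappa$. Hence $O(\kappa\log(2nM)+\log1/\epsilon)$ binary digits after the point suffice, and the whole data record has polynomial size. In contrast, the exponential lower bound of [2] holds at infinite precision.

**Remark 1 (Precision is necessary).** Suppose the sensors add independent $\mathcal N(0,\eta^2I)$ noise. Let $B=0$, $\|A\|\le1/2$ and $\epsilon\le1/8$. Let $v$ be a unit eigenvector of $\Gamma_\infty$ for its least eigenvalue $\lambda$, and put $\tilde A=A+2\epsilon vv'$. Under the same process noise,
$$\tilde x_{t+1}-x_{t+1}=\tilde A(\tilde x_t-x_t)+2\epsilon vv'x_t,$$
so $\mathbb E\|\tilde x_t-x_t\|^2\le64\epsilon^2\lambda$. By convexity, the KL divergence of the measurements is at most $32N\epsilon^2\lambda/\eta^2$. Thus no method can replace the extra digits by polynomially many extra samples.

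## 6 Structures with too many parameters are exp-hard

A subspace of dimension larger than $n(n+1)/2$ contains a nonzero strictly upper triangular matrix. By Corollary 2, symmetric matrices therefore have the largest possible dimension among learnable linear structures. The fraction $1/2$ remains critical under robust controllability.

**Theorem 4 (Threshold at one half).** Let $\mathcal U\subseteq\mathbb R^{n\times n}$ be an affine subspace of dimension at least $(\frac12+\alpha)n^2$, where $4/n<\alpha\le1/2$. Let $A\in\mathcal U$ and $H_0\in\mathbb R^{n\times r}$ satisfy $\|A\|\le1/2$, $\|H_0\|\le1$ and $d(A,H_0)\ge\mu>0$. For every $\epsilon\le\mu/4$ there exist $\tilde A\in\mathcal U$ with $\|\tilde A-A\|=2\epsilon$ and a matrix $H$ such that:

- both $(A,0,H)$ and $(\tilde A,0,H)$ satisfy Assumption 1 with $M=2$ and are at least $\mu/2$ away from uncontrollability;
- any algorithm that achieves (3) on these two systems needs
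$$N\ge\frac{4^{\alpha^2n/(5r)}}{8n\epsilon^2}.$$

For example, let $A$ be $1/4$ times the adjacency matrix of a path, and let $H_0=e_1$. The eigenvalues are $cn^{-2}$-separated, and the unit eigenvectors have first entries of modulus at least $cn^{-3/2}$. Hence $d(A,H_0)\ge cn^{-7/2}$ by (2). Adding *any* $\alpha n^2$ further linear parameters to the symmetric model, with $\alpha>0$ fixed, therefore makes it exp-hard even under robust controllability.

Taking $\mathcal U=\mathbb R^{n\times n}$ gives the separation announced in the introduction. The estimator (11) learns the symmetric system $(A,0,H)$ from polynomially many samples. An algorithm that must also be correct on its non-symmetric neighbors needs exponentially many.

## 7 Conclusion

Learnability of a class is decided by its hardest pair of systems. When the excitation is unknown, the difficulty of a pair is a stability margin. Poor controllability makes identification hard only if the class permits nearly feedforward modeling errors, and symmetry and losslessness rule these out.

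We have not determined the best power of $n$ in Theorems 1 and 2. Our results do not cover explosive or partially observed systems. Remark 1 shows that with appreciable sensor noise the Gramian matters again, and a characterization for all noise levels is open.

## Appendix A. Mean-square stability and Gramian growth

The first lemma is the classical Lyapunov test. Note that $A\otimes A+k\Delta\otimes\Delta$ is the matrix of the map $X\mapsto AXA'+k\Delta X\Delta'$.

**Lemma A.1.** Let $\Phi(X)=\sum_jP_jXP_j'$ with $\sum_j\|P_j\|^2<\infty$.

(i) If $\Phi(X)\preceq\gamma X$ for some $X\succ0$, then $\rho(\Phi)\le\gamma$.

(ii) If $\rho(\Phi)<\gamma$, then $\gamma X-\Phi(X)=I$ for some $X\succ0$.

*Proof.* In (i), iteration gives $\|\Phi^m(I)\|=O(\gamma^m)$. Also $\|\Phi^m(Y)\|\le\|Y\|\,\|\Phi^m(I)\|$ for every $Y$, by Cauchy–Schwarz. In (ii), take $X=\sum_{m\ge0}\gamma^{-m-1}\Phi^m(I)$. ∎

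In particular, $\rho(A\otimes A+s\Delta\otimes\Delta)$ is nondecreasing in $s\ge0$.

**Lemma A.2.** If (7) holds, then for all $\tau\in\mathbb C$,
$$\rho(A+\tau\Delta)^2\le(1+1/k)(1+|\tau|^2/k),\qquad\text{and}\qquad\rho(\Delta)^2\le2/k.$$

*Proof.* For $\gamma>1+1/k$, take $X\succ0$ with $AXA'+k\Delta X\Delta'\preceq\gamma X$. Write $|v|_X=\|X^{1/2}v\|$. If $(A+\tau\Delta)'v=zv$ with $v\neq0$, then Cauchy–Schwarz gives
$$|z|\,|v|_X\le|A'v|_X+|\tau|\,|\Delta'v|_X\le\sqrt{1+|\tau|^2/k}\,\sqrt\gamma\,|v|_X.$$
Let $\gamma\downarrow1+1/k$. For the second claim, divide by $|\tau|^2$ and let $\tau\to\infty$. ∎

**Lemma A.3.** If $F\in\mathbb R^{d\times d}$ and $\rho(F)\le1$, then
$$F^tGG'(F')^t\preceq c_t^2\,\Gamma_d(F,G),\qquad c_t=(1+2t)^{d-1}.$$
If $\rho(F)\le1/2$, we may take $c_t=6^d(3/4)^t$.

*Proof.* Let the eigenvalues $\lambda_i$ have modulus at most $a$. Newton interpolation and the Cayley–Hamilton theorem give
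$$F^t=\sum_{j<d}h_{t-j}(\lambda_1,\dots,\lambda_{j+1})\prod_{i\le j}(F-\lambda_iI).$$
Here $h_{t-j}$ is the sum of all $\binom tj$ monomials of degree $t-j$, and is zero if $j>t$. So $F^t=\sum_{j<d}b_jF^j$ with
$$\sum_j|b_j|\le\sum_{j<d}\binom tj a^{t-j}(1+a)^j.$$
For $a=1$ this is at most $(1+2t)^{d-1}$. For $a=1/2$, use $(3/2)^j\le6^d4^{-j}$ and the binomial theorem. Finally, $\|v'F^tG\|\le c_t\max_{j<d}\|v'F^jG\|$ for every $v$. ∎

## Appendix B. Proof of Lemma 1

We may assume that $G$ has at most $d$ columns. After a change of coordinates, $\Gamma_k(F,G)=I$. Each of the four steps below fails with probability at most $\delta/4$.

**Step 1: upper bound on $V$.** For $t<N$, Lemma A.3 and $k\ge d$ give
$$\mathbb Ez_tz_t'\preceq\Gamma_N(F,G)\preceq N(2N)^{2d-2}I.$$
By Markov's inequality, $\operatorname{tr}V\le K:=d(2N)^{2d}/\delta$.

If $\rho(F)\le1/2$, then $\sum_{t\ge16d}c_t^2\le1$. So $\Gamma_N(F,G)\preceq2I$, and we take $K=8dN/\delta$ instead. In both cases $d\log K\le CL/C_0$.

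**Step 2: lower bound on $V$.** Fix a unit vector $v$. Let $J=\lfloor N/(2k)\rfloor\ge N/(4k)\ge L/4$, and put
$$Q_i=\sum_{t=2ki+k}^{2ki+2k-1}(v'z_t)^2,\qquad0\le i<J.$$
Given the history up to time $2ki$, each $v'z_t$ in this sum is Gaussian with variance at least $1$. Every Gaussian $g$, centered or not, satisfies $\mathbb Eg^4\le3(\mathbb Eg^2)^2$. Hence, conditionally, $\mathbb EQ_i\ge k$ and $\mathbb EQ_i^2\le3(\mathbb EQ_i)^2$.

By the Paley–Zygmund inequality, $Q_i\ge k/2$ with conditional probability at least $1/12$. By Chernoff's bound, this occurs for at least $J/24$ indices, except with probability $e^{-J/96}$. In that case $v'Vv\ge Jk/48\ge N/192$.

Apply this to a $1/(28\sqrt K)$-net of the unit sphere, of size at most $(57\sqrt K)^d$. The union bound is at most $\delta/4$ for large $C_0$. Together with Step 1, every unit vector then satisfies
$$\|V^{1/2}v\|\ge\sqrt{N/192}-1/28\ge\sqrt{N/768}.$$
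This is (4).

**Step 3: the martingale term.** For a fixed unit vector $a$, Theorem 1 of [15] states that, with probability at least $1-\delta'$,
$$\Big\|(V+I)^{-1/2}\sum_{t<N}z_t\omega_t'a\Big\|^2\le\log\det(V+I)+2\log(1/\delta').$$
Apply it on a $1/2$-net of size at most $5^d$, with $\delta'=5^{-d}\delta/4$. Since $N\ge768$, (4) gives $V+I\preceq2V$. Therefore $P=\sum_{t<N}\omega_tz_t'V^{-1/2}$ satisfies
$$\|P\|^2\le8\big(d\log(1+K)+2d\log5+2\log(4/\delta)\big)\le L.$$
As $(\hat F-F)V^{1/2}=GP$, the first part of (5) follows.

**Step 4: the residuals.** We have $N\hat\Sigma=G(\sum_t\omega_t\omega_t'-PP')G'$. Gaussian covariance concentration [19, Theorem 4.6.1] gives $\|N^{-1}\sum_t\omega_t\omega_t'-I\|\le\sqrt{L/N}$. Since $\|P\|^2/N\le\sqrt{L/N}$, the second part of (5) follows. ∎

## Appendix C. Proof of Theorem 1

**Lower bounds.** The Bretagnolle–Huber inequality [20, Ch. 2] states that $\mathbb P(\mathcal E)+\mathbb Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}$ for every event $\mathcal E$. Since $2\delta<1/(2e)$, (3) can hold for two systems with $\|A-\tilde A\|\ge2\epsilon$ only if
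$$\mathrm{KL}(\mathbb P_S,\mathbb P_{\tilde S})>1. \tag{12}$$
Put $\Delta_A=A-\tilde A$ and $\Delta_B=B-\tilde B$. If $D_N<\infty$, the chain rule gives
$$\mathrm{KL}(\mathbb P_S,\mathbb P_{\tilde S})=N\,\mathrm{KL}\big(\mathcal N(0,HH'),\mathcal N(0,\tilde H\tilde H')\big)+\frac12\sum_{t<N}\mathbb E_S\|\tilde H^\dagger(\Delta_Ax_t+\Delta_Bu_t)\|^2.$$
With white inputs, or with any inputs if $B=\tilde B=0$, it follows that
$$\mathrm{KL}(\mathbb P_S,\mathbb P_{\tilde S})\le ND_N. \tag{13}$$
So if $kD_k\le1$, then (12) fails for all $N\le k$. This proves $N^*\ge T(\mathscr C,2\epsilon)$.

For a general control law, split $x_t$ into its responses to the inputs and to the noise. The $t$-th expectation is at most
$$2nMN\big\|\tilde H^\dagger[\Delta_B\ \ \Delta_AB\ \cdots\ \Delta_AA^{t-1}B]\big\|_F^2+2\big\|\tilde H^\dagger\Delta_A\Gamma_t(A,H)^{1/2}\big\|_F^2.$$
The divergence is thus at most $2nMN^2D_N$, and (12) fails whenever $2nMN^2\le k$.

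**Upper bound.** Apply Lemma 1 in dimension $d=n+p\le2n$ with
$$z_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\quad F=\begin{bmatrix}A&B\\0&0\end{bmatrix},\quad G=\begin{bmatrix}H&0\\0&I\end{bmatrix},\quad\omega_t=\begin{bmatrix}w_t\\u_{t+1}\end{bmatrix}.$$
Here $\Gamma_k(F,G)\succeq\operatorname{diag}(\Gamma_{k-1},I)$, so $(F,G)$ is controllable. Return any $\tilde S\in\mathscr C$ whose matrices $(\tilde F,\tilde\Sigma)$ satisfy (5). For Borel classes this choice can be made universally measurable. On the event of the lemma the true system qualifies, so such an $\tilde S$ exists.

By (5), $\Sigma$ and $\tilde\Sigma$ have the same range. Their relative eigenvalues $\lambda$ lie in $[1/3,3]$ and satisfy $|\lambda-1|\le4\theta$. On this interval $\lambda-1-\log\lambda\le(\lambda-1)^2$. So the first term of $D_{k-1}$ is at most $8n\theta^2\le32n/k$.

Next, $(F-\tilde F)V(F-\tilde F)'\preceq2L(\Sigma+\tilde\Sigma)\preceq8L\tilde\Sigma$. By (4), the upper left block yields
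$$\Delta_A\Gamma_{k-1}\Delta_A'+\Delta_B\Delta_B'\preceq(C/k)\tilde H\tilde H'.$$
Since $\Gamma_{k-1}\succ0$, the range conditions hold, and $D_{k-1}(S,\tilde S)\le Cn/k$.

Let $\ell=T(\mathscr C,\epsilon)+1$. If $k\ge Cn\ell$, then $\ell D_\ell(S,\tilde S)\le1$. By the definition of $T$, this forces $\|A-\tilde A\|<\epsilon$. The condition on $k$ holds for some $N=\tilde O(n^3\ell)$. ∎

## Appendix D. Proof of Theorem 2 and Proposition 1

**Lower bound.** Let $k$ be admissible for a pair with $\|\Delta\|\ge2\epsilon$. Put $\gamma=e^{1/k}>1+1/k$. By Lemma A.1 there is $X\succ0$ with
$$\Sigma:=\gamma X-AXA'=I+k\Delta X\Delta'.$$
Iterating $X=\gamma^{-1}(\Sigma+AXA')$ gives $X\succeq e^{-1}\Gamma_k(A,\Sigma^{1/2})$. Hence
$$\Delta\,\Gamma_k(A,\Sigma^{1/2})\,\Delta'\preceq(e/k)\Sigma. \tag{14}$$
This inequality is unchanged when $\Sigma$ is scaled. Give both systems $B=0$ and $H=(\Sigma/\|\Sigma\|)^{1/2}$. Since $H$ is invertible, both belong to $\mathscr C(\mathcal A)$. By (14), $D_k\le en/(2k)$. By (13), condition (12) then fails for $N\le k/(2n)$, under any control law.

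**Upper bound.** Apply Lemma 1 with $F=A$ and $G=[H\ B]$. Since $\Sigma\preceq2\hat\Sigma$, the true matrix satisfies (9). For any solution $\tilde A$ of (9), we get $\Delta V\Delta'\preceq2L\Sigma+4L\hat\Sigma\preceq8L\Sigma$. By (4),
$$\Delta\Gamma_k\Delta'\preceq(C/k)\Sigma. \tag{15}$$
Let $\ell=R(\mathcal A,\epsilon)+1$ and $\gamma=1+1/\ell$, and define
$$X=\sum_{j\ge0}\gamma^{-j-1}A^j\Sigma(A')^j.$$
Then $X\succ0$ by controllability, and $\gamma X-AXA'=\Sigma$. By Lemma A.3 and $\gamma^\ell\ge2$,
$$X\preceq\Gamma_k+\Gamma_n\sum_{j\ge k}2^{-j/\ell}(1+2j)^{2n}.$$
Suppose $k\ge Cn\ell\log(2n\ell)$ with $C$ large, which holds for some $N=\tilde O(n^3\ell)$. Then each term of the last sum is at most $2^{-j/(2\ell)}$, and the sum is at most $1$. So $X\preceq2\Gamma_k$, and (15) gives
$$\ell\Delta X\Delta'\preceq\Sigma/4. \tag{16}$$
It follows that $AXA'+\ell\Delta X\Delta'\preceq\gamma X$. By Lemma A.1, $\ell$ is admissible for $(A,\tilde A)$. As $\ell>R(\mathcal A,\epsilon)$, we conclude that $\|\Delta\|<\epsilon$.

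**Proposition 1.** Given a solution of (10), put $\Sigma=H_0H_0'+k\Delta X\Delta'$. This covariance is allowed in the class. Iterating $(1+1/k)X\succeq\Sigma+AXA'$ gives $X\succ0$ and (14). In particular, the range of $\Sigma$ contains that of $\Delta$. The lower bound follows as before, with $HH'=\Sigma$.

For the upper bound, the true covariance satisfies $H_0H_0'\preceq\Sigma\preceq2I$. By (16), the matrix $2X$ then solves (10) with $\ell$ in place of $k$. ∎

## Appendix E. Proofs of the corollaries

**Corollary 1.** For a pair as in the statement, $A\otimes A+k\Delta\otimes\Delta$ is block triangular with the same diagonal blocks as $A\otimes A$. Every $k$ is admissible, so the sample complexity is infinite for $\epsilon\le\|\Delta\|/2$.

Conversely, infinite sample complexity implies $R(\mathcal A,\epsilon)=\infty$. Take pairs with admissible $k\to\infty$ and pass to a convergent subsequence. By monotonicity and continuity, the limit pair has $\Delta\ne0$ and $\rho(A\otimes A+s\Delta\otimes\Delta)\le1$ for all $s>0$. Define
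$$\Phi(Y)=\sum_{j\ge0}2^{-j-1}\Delta A^jY(A')^j\Delta'.$$
For each $s$, Lemma A.1(ii) gives $X\succ0$ with $\Sigma:=2X-AXA'\succ s\Delta X\Delta'=s\Phi(\Sigma)$. By Lemma A.1(i), $\rho(\Phi)\le1/s$. Hence $\Phi^m=0$ for some $m$. Evaluating at $I$ shows that all products $\Delta A^{j_1}\cdots\Delta A^{j_m}$ vanish.

Set $W_0=\mathbb R^n$ and $W_{i+1}=\sum_{j\ge0}A^j\Delta W_i$. These subspaces are decreasing and $A$-invariant, with $\Delta W_i\subseteq W_{i+1}$ and $W_m=0$. A basis adapted to them gives the required form. ∎

**Corollary 2.** By Lemma A.2, an admissible $k$ satisfies $\nu^2\|\Delta\|^2\le\rho(\Delta)^2\le2/k$. Conversely, take $A=0$ and let $\tilde A$ be $\epsilon$ times a minimizer in the definition of $\nu$. The left side of (7) is then $k\epsilon^2\nu^2$. ∎

**Corollary 3(a).** Let $k$ be admissible. Put $P(s)=I-\sum_jA_js^j$ and $Q(s)=\sum_j(\tilde A_j-A_j)s^j$. By Lemma A.2, $\rho(A\pm\sqrt k\Delta)\le2$. Hence
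$$\det\big(P(s)\mp\sqrt kQ(s)\big)=\det\big(I-s(A\pm\sqrt k\Delta)\big)\ne0$$
for real $|s|<1/2$. The matrices $P(s)\mp\sqrt kQ(s)$ are symmetric and equal $I$ at $s=0$, so they are positive definite on this interval. Thus $\sqrt k\|Q(s)\|\le\|P(s)\|\le2M$ there.

A polynomial of degree at most $q$ that is bounded by $1$ on $[-1/2,1/2]$ has coefficients of size at most $C^q$, by expansion in Chebyshev polynomials. Applying this to $v'Q(s)v$ for unit vectors $v$ gives
$$\|\Delta\|\le\sum_j\|\tilde A_j-A_j\|\le C^qM/\sqrt k.\qquad∎$$

**Corollary 3(b).** The claimed upper bound exceeds $n$, so let $k\ge n$ be admissible. For $|\tau|=\sqrt{k/n}$, Lemma A.2 gives $|\det(A+\tau\Delta)|\le(1+1/n)^n\le e$.

The matrix $A^{-1}\Delta$ is an orthogonal matrix minus $I$, hence normal. Its eigenvalues $\lambda_i$ therefore satisfy $\max_i|\lambda_i|=\|\Delta\|/a$. By Jensen's formula,
$$e\ge a^n\max_{|\tau|=\sqrt{k/n}}\prod_i|1+\tau\lambda_i|\ge a^n\prod_i\max\{1,\sqrt{k/n}\,|\lambda_i|\}\ge a^{n-1}\sqrt{k/n}\,\|\Delta\|.$$

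For the lower bound, let $A$ be $a$ times the cyclic shift $e_i\mapsto e_{i+1}$, and let $\Delta=-2ae_1e_n'$. Then $A+\Delta\in\mathcal A$. With $X=\operatorname{diag}(1,a^2,\dots,a^{2n-2})$, we have $AXA'+k\Delta X\Delta'\preceq X$ whenever $(1+4k)a^{2n}\le1$. Apply Lemma A.1(i). ∎

## Appendix F. Proof of Theorem 3

Work on the event of Lemma 1 with $F=A$ and $G=[H\ B]$. Let $X,Y,E,E_+,\Xi$ be the matrices whose columns, for $t<N$, are respectively
$$x_t,\quad y_t,\quad y_t-x_t,\quad y_{t+1}-x_{t+1},\quad Bu_t+Hw_t.$$
Put $Z=\Xi+E_+-AE$ and $\Delta=\hat A_N-A$. The optimality condition for (11) is
$$\Delta YY'+YY'\Delta=ZY'+YZ'.$$
Since $\Delta$ is symmetric, it has a real unit eigenvector $v$ with eigenvalue $\pm\|\Delta\|$. Multiplying by $v'$ on the left and by $v$ on the right gives
$$\|\Delta\|\,\|v'Y\|^2=|v'ZY'v|. \tag{17}$$

Let $b=\|v'X\|$ and $\beta=\eta\sqrt{768/\sigma_{\min}(\Gamma_n)}$. Choose $c$ so that $\beta\le1/2$. By (4),
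$$Nv'\Sigma v\le768b^2,\qquad\|E\|,\|E_+\|\le\eta\sqrt N\le\beta b.$$
So $b/2\le\|v'Y\|\le3b/2$. These bounds hold for every unit vector, which also shows that (11) has a unique solution.

By (5), $\Xi\Xi'=N\hat\Sigma+(\hat F-A)V(\hat F-A)'\preceq2N\Sigma$. Using $\Xi X'=(\hat F-A)V$ and $\|A\|=\rho(A)\le1$, we obtain
$$|v'\Xi X'v|\le\sqrt{Lv'\Sigma v}\;b\le C\sqrt{L/N}\,b^2,$$
$$|v'\Xi E'v|\le\sqrt{2Nv'\Sigma v}\;\beta b\le C\beta b^2,$$
$$|v'(E_+-AE)Y'v|\le3\beta b^2.$$
The sum of these three terms bounds the right side of (17). Dividing by $\|v'Y\|^2\ge b^2/4$ proves the theorem. ∎

## Appendix G. Proof of Theorem 4

Put $\ell=\lceil2/\alpha\rceil$ and $q=\lfloor\alpha n/(2r)\rfloor$. Note that $4\le\ell\le5/(2\alpha)$.

**Step 1: a feedforward direction.** The real Schur form gives a chain of $A$-invariant subspaces whose dimensions increase by at most $2$. For $0\le i\le\ell$, let $W_i$ be the first one of dimension at least $in/\ell$. Then $W_0=0$ and $W_\ell=\mathbb R^n$, and the increments $n_i$ in dimension are at most $n/\ell+2$.

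The matrices $\Delta$ with $\Delta W_i\subseteq W_{i-1}$ for all $i\ge1$ form a space of dimension
$$\tfrac12\Big(n^2-\sum_in_i^2\Big)\ge\Big(\frac12-\frac\alpha4\Big)n^2-n.$$
Requiring $\Delta$ to be parallel to $\mathcal U$ imposes at most $(\frac12-\alpha)n^2$ linear conditions. Requiring $\Delta A^jH_0=0$ for $j<q$ imposes at most $nqr\le\alpha n^2/2$ more. At least $\alpha n^2/4-n>0$ dimensions remain. Choose such a $\Delta$ with $\|\Delta\|=1$, and put $\tilde A=A+2\epsilon\Delta$.

**Step 2: noise that hides it.** Let $\Phi(Y)=\sum_{j\ge0}\Delta A^jY(A')^j\Delta'$ and $\Sigma_0=H_0H_0'$. By Step 1 and $\|A\|\le1/2$,
$$\Phi^\ell=0,\qquad\|\Phi^i(\Sigma_0)\|\le(4/3)^i4^{-q}\quad\text{for }i\ge1.$$
Set $s=\frac384^{q/\ell}$ and $\Sigma=\sum_{i=0}^{\ell-1}s^i\Phi^i(\Sigma_0)$. Then
$$s\Phi(\Sigma)=\Sigma-\Sigma_0\preceq\Sigma,\qquad\|\Sigma-\Sigma_0\|\le\sum_{i=1}^{\ell-1}2^{-i}4^{qi/\ell-q}\le1.$$
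Choose $H$ of full column rank with $HH'=\Sigma$, so $\|H\|\le2$.

Since $\Sigma\succeq\Sigma_0$, formula (2) gives $d(A,H)\ge\mu$ and $d(\tilde A,H)\ge\mu-2\epsilon\ge\mu/2$. Also $\mu\le\|H_0\|\le1$, so $\|\tilde A\|\le1$. Both systems therefore satisfy Assumption 1.

**Step 3: the lower bound.** We have $\Delta\Gamma_\infty(A,H)\Delta'=\Phi(\Sigma)\preceq\Sigma/s$, and $\Gamma_\infty(A,H)\succ0$. Hence the range conditions hold and $D_N\le2\epsilon^2n/s$ for all $N$. By (12) and (13),
$$N>\frac s{2n\epsilon^2}=\frac{3\cdot4^{q/\ell}}{16n\epsilon^2}.$$
Finally, $q/\ell\ge\alpha^2n/(5r)-1/4$ and $\frac3{16}4^{-1/4}>\frac18$. ∎
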